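# The junctions of extremals in generic variational problems with constraints.

Claude

*Autonomous unpublished manuscript*

**Summary.** – *We study the maximum of $\int_0^T[f(x,u)+\ell(u)]\,dt$ under the conditions $\dot x=g(x,u)$, $x\in R^n$, $u\in U$. Here $f$ and $g$ are affine in $u$, the set $U$ is compact, convex and semialgebraic, and $\ell$ is continuous, concave and semialgebraic. For an open dense set of $C^\infty$ coefficients, every extremal along which zero is never a maximizing velocity consists of smooth arcs separated by a countable closed set of junctions. The $2n$-th derived set of the junctions is empty, whatever the number of controls. For generic time-dependent coefficients no proviso on the velocity is needed, and $2n$ is replaced by $2n+2$.*

## § 1. Introduction.

Our subject is the structure of the controls $u(t)$ which maximize

$$(1.1)\qquad J[u]=\int_0^T\Big[f_0(x)+\sum_{j=1}^m u_jf_j(x)+\ell(u)\Big]dt$$

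under the conditions

$$(1.2)\qquad \begin{aligned}&a.\quad \dot x=g_0(x)+\sum_{j=1}^m u_jg_j(x),\qquad x(0)=x_0\in R^n,\\ &b.\quad u(t)\in U.\end{aligned}$$

The coefficients $f_j,g_j$ are smooth, $U$ is a compact convex semialgebraic set, and $\ell$ is a continuous concave semialgebraic function. The convexification of a problem with polynomial dependence on controls in a cube is also of this form (Example 3).

BELLMAN, FLEMING and WIDDER [2] asked how $(0,T)$ divides into regions where a constraint is active and regions where the Euler equation holds. For one state variable they bounded the number of regions in a convex case with non-vanishing velocity. They left its finiteness open in the strictly concave case. For several variables they went only as far as existence and necessary conditions.

Two later discoveries limit what can be true. Any measurable control is the unique solution of some smooth least-time problem (SUSSMANN [16]). Moreover, the infinite sequences of switchings found by FULLER [10] can persist under all small changes of the coefficients when $n$ is large (KUPKA [13]). One may still hope that, for most coefficients, the regions fill the whole interval except for a countable set.

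We prove this for all $n$, $m$, $U$ and $\ell$, under a proviso analogous to the non-vanishing of the velocity in [2]. *For an open dense set of coefficients, every extremal along which zero is never a maximizing velocity is made up of smooth arcs and a closed set $B$ of junctions with*

$$B^{(2n)}=\emptyset .$$

Here $B^{(c)}$ is the $c$-th derived set. Thus $B$ consists of isolated points, their limit points, and so on through at most $2n$ stages. This is Theorem (5.2). It includes abnormal extremals and does not depend on the end conditions. On each arc of a solution of (1.1)–(1.2), the set of maximizing controls is a point or a segment (§ 6). For generic time-dependent coefficients the proviso can be dropped, with $2n+2$ in place of $2n$ (§ 8).

The closest earlier results concern least-time problems. BOAROTTO and SIGALOTTI [5] proved generic countability, with finite order of accumulation, when $U$ is an interval. BOAROTTO, CHITOUR and SIGALOTTI [4] extended this to balls of even dimension. So far as we know, the question has been open even for a square and for a ball in $R^3$. The generic form of singular trajectories was found by BONNARD and KUPKA [7] and by CHITOUR, JEAN and TRÉLAT [8].⁽¹⁾

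We take from [5] the idea that each order of accumulation should impose a new relation on the Taylor coefficients of the data. In [4] and [5] these relations are computed, whereas we obtain them indirectly. If no new relation appears, there is a smooth extremal which survives every perturbation of high order, and a count of equations and unknowns shows that it is non-degenerate (§ 4). Near a non-degenerate point, an extremal cannot leave the singular manifold and return to it (§ 3).

⁽¹⁾ When $U$ is a triangle, the order of the switchings can be chaotic in a structurally stable way [18]. Finiteness under explicit hypotheses, for a Hamiltonian which is the larger of two smooth functions, is treated in [1].

## § 2. Preliminary Reductions.

"Smooth" means $C^\infty$. The standing hypotheses are:

(2.1) a. $f_j:R^n\to R$ and $g_j:R^n\to R^n$ are smooth, $j=0,\dots,m$;

  b. $U\subset R^m$ is non-empty, compact, convex and semialgebraic;

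  c. $\ell:U\to R$ is continuous, concave and semialgebraic.

Fix $\nu=1$ or $\nu=0$. Let $z=(x,p)\in R^{2n}$, where $p\ne0$ if $\nu=0$. Put

$$H_j(z)=\nu f_j(x)+p\cdot g_j(x),\qquad H=(H_1,\dots,H_m).$$

Let $F$ denote the list of coefficients occurring here: the $f_j$ and $g_j$ if $\nu=1$, and the $g_j$ alone if $\nu=0$. We write $H^u=H_0+\sum u_jH_j$, and likewise $g^u$, etc. When these are differentiated with respect to $z$, $u$ is held fixed.

For a function $G(z)$, let $X[G]=(G_p,-G_x)$. Let $\omega(Y,Y')=Y_x\cdot Y'_p-Y_p\cdot Y'_x$, so that $\omega(X[G],Y)=dG(Y)$.

The function

$$s(\sigma)=\max_{u\in U}\,[\sigma\cdot u+\nu\ell(u)],\qquad \sigma\in R^m,$$

is convex, Lipschitzian and semialgebraic. Its subdifferential $\partial s(\sigma)$ is the set of maximizing $u$. An *extremal* is a Lipschitzian curve $z(t)$, $0\le t\le T$, together with a measurable $u(t)$, such that almost everywhere

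$$(2.2)\qquad \dot z=X[H^u](z),\qquad u\in\partial s(H(z)).$$

By the maximum principle [15], a solution of (1.1)–(1.2) gives an extremal with $\nu=1$ and $p(T)=0$. Smooth end conditions lead to extremals with $\nu=1$ or $0$. The extremals of the least-time problem satisfy (2.2) with $\nu=0$.

The *rest set* of an extremal is the closed set

$$(2.3)\qquad Z=\{t\mid g^u(x(t))=0\ \text{ for some }u\in\partial s(H(z(t)))\}.$$

The proviso of § 1 is that $Z$ be empty.

Suppose $\sigma(t)$ and $s(\sigma(t))$ are differentiable at $t$, and $u\in\partial s(\sigma(t))$. Then $s(\sigma(\cdot))-u\cdot\sigma(\cdot)$ has a minimum at $t$, so that

$$(2.4)\qquad \frac{d}{dt}s(\sigma)=u\cdot\dot\sigma .$$

In particular, the *energy* $H_0+s(H)$ is constant along each extremal.

We use the following standard facts about semialgebraic sets [6]. The class is closed under Boolean operations, projection and closure, and it admits semialgebraic selections. Each set is a finite disjoint union of smooth semialgebraic manifolds, on which finitely many given semialgebraic maps are smooth. Each of these manifolds may be taken to be a *cell*, that is, the graph of a smooth semialgebraic map over an open subset of a coordinate subspace. Projection does not raise dimension, and $\dim(\bar S\setminus S)<\dim S$. A semialgebraic subset of a manifold either has interior points or has lower dimension.

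For a cell $M\subset R^m$ of codimension $k$, split the coordinates as $\sigma=(\sigma',\sigma'')\in R^{m-k}\times R^k$, so that $M$ is given by $\sigma''=\mu(\sigma')$. Split $u=(u',u'')$ in the same way. Near $M$ put

$$\kappa(\sigma)=\sigma''-\mu(\sigma'),\qquad \bar s(\sigma)=s(\sigma',\mu(\sigma')).$$

(2.5) LEMMA. – *Every finite semialgebraic partition of $R^m$ can be refined to a finite partition into cells $M$ with the following properties. The function $s$ is smooth on $M$. For $\sigma$ near any given point of $M$, and all $u\in\partial s(\sigma)$,*

$$(2.6)\qquad u=\nabla\bar s(\sigma)+\sum_{i=1}^k u''_i\,\nabla\kappa_i(\sigma)+O(|\kappa(\sigma)|).$$

PROOF: This is the known projection formula for Verdier stratifications (cf. [3]). By [17], [14], the graph of $s$ is a finite disjoint union of semialgebraic $C^2$ manifolds with the following property. Let $\Gamma,\Gamma'$ be two of them, possibly equal, and let $y\in\Gamma$, $y'\in\Gamma'$ be near a given point of $\Gamma$. Then each unit vector of $T_y\Gamma$ is within $C|y-y'|$ of $T_{y'}\Gamma'$.

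Choose the cells so that $s$ is smooth on each, and its graph over each lies in one $\Gamma$. Let $\sigma$ belong to an open cell, and let $u=\nabla s(\sigma)$. The bounded vector $(u,-1)$ is normal to the graph. Hence

$$|(u-\nabla\bar s(\sigma))\cdot\eta|\le C|\kappa(\sigma)|\,|\eta|$$

for every $\eta$ tangent to $M$ at $(\sigma',\mu(\sigma'))$. The open cells are dense, so every subgradient is a convex combination of limits of such gradients. The inequality therefore holds for all subgradients. Taking $\eta=(\eta',D\mu\,\eta')$ gives (2.6).

We fix such a partition from now on. Near a point where $H(z)\in M$, define

$$\Phi=\kappa(H),\qquad X_0=X[H_0+\bar s(H)],\qquad X_i=X[\Phi_i]\quad(1\le i\le k),$$

$$a_i=X_0\Phi_i,\qquad \Omega_{ij}=X_j\Phi_i=\omega(X_i,X_j).$$

The matrix $\Omega$ is skew-symmetric. Write $\theta=u''$. By (2.6), an extremal near such a point satisfies

$$(2.7)\qquad \dot z=X_0+\sum\theta_iX_i+O(|\Phi|),\qquad \dot\Phi=a+\Omega\theta+O(|\Phi|).$$

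## § 3. Regular Points.

If $H$ remains in $M$, then $a+\Omega\theta=0$. For odd $k$ this equation cannot determine $\theta$, and one more differentiation is needed, as in [8], [9].

For odd $k$, let $v_i$ be $(-1)^{i-1}$ times the Pfaffian of $\Omega$ with the $i$-th row and column removed. For $k=1$, take $v=1$. Then $\Omega v=0$, and $v\neq0$ exactly when $\Omega$ has rank $k-1$. Put

$$P=v\cdot a,\qquad b_i=X_iP\quad(0\le i\le k),\qquad b=(b_1,\dots,b_k),$$

$$V=\sum v_iX_i,\qquad \beta=b\cdot v=VP.$$

For any $k$, let

$$\Theta=\{(\sigma,u'')\mid \sigma\in M,\ u\in\partial s(\sigma)\}.$$

This is a semialgebraic subset of the $m$-dimensional manifold $M\times R^k$.

We call a pair $(z,\theta)$ with $H(z)\in M$ *regular* if:

(3.1) a. $(H(z),\theta)$ is an interior point of $\Theta$ in $M\times R^k$;

  b. $a+\Omega\theta=0$, and for odd $k$ also $b_0+b\cdot\theta=0$;

  c. $\det\Omega\ne0$ for even $k$, and $\beta\ne0$ for odd $k$.

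A point $z$ is *regular* if $(z,\theta)$ is regular for some $\theta$. If $k=0$, every point is regular. At a regular point, $\Omega$ has rank at least $k-1$, and $P=0$ if $k$ is odd.

An *arc* of an extremal is an interval, open in $[0,T]$, on which $u$ is smooth after a change on a null set, $H(z(t))$ stays in one cell, and $(z(t),u''(t))$ is regular. By (2.6) and (3.1a), on an arc the maximizing set $\partial s(H)$ has dimension $k$ and contains $u(t)$ in its relative interior.

A time which belongs to no arc is a *junction*. The junctions form a closed set $B$. A time at which $H$ lies in an open cell is not a junction.

(3.2) LEMMA. – *Let $z(t)$ be an extremal, and let $z(t_0)$ be a regular point with $H(z(t_0))\in M$. There is an $\varepsilon>0$ with the following property. If $0<|t_1-t_0|<\varepsilon$, and $z(t_1)$ is a regular point with $H(z(t_1))\in M$, then the open interval $I$ between $t_0$ and $t_1$ is an arc.*

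PROOF: We may assume $k\geq1$. Define a smooth function $\bar\theta(z)$ near $z(t_0)$ as follows. For even $k$, put $\bar\theta=-\Omega^{-1}a$. For odd $k$, solve

$$a+\Omega\bar\theta=\gamma b,\qquad b_0+b\cdot\bar\theta=0$$

for $\bar\theta$ and the scalar $\gamma$. This system is non-singular, because $v$ spans the kernel of $\Omega$ and $b\cdot v\ne0$. The scalar product with $v$ gives $\gamma=P/\beta$. In both cases $\bar\theta(z(t_0))$ is the $\theta$ of (3.1).

Along the extremal put

$$\rho=s(H)-\bar s(H)-\bar\theta\cdot\Phi,\qquad \eta=u''-\bar\theta .$$

Write $\sigma_1=(\sigma',\mu(\sigma'))$. If $(\sigma_1,\theta)\in\Theta$, the subgradient inequality at $\sigma_1$ reads

$$s(\sigma)\ge\bar s(\sigma)+\theta\cdot\kappa(\sigma).$$

By (3.1a), we may take for $\theta$ any point of a ball of fixed radius $c>0$ about $\bar\theta$. Since $s$ is also Lipschitzian,

$$(3.3)\qquad c|\Phi|\le\rho\le C|\Phi|$$

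near $t_0$. The constants here and below are independent of $t_1$ and of small $\varepsilon$. From (2.4), (2.6) and (3.3),

$$(3.4)\qquad \dot\rho=\eta\cdot\dot\Phi+O(\rho)$$

almost everywhere.

Let $k$ be even. Then $\dot\Phi=\Omega\eta+O(\rho)$. Since $\Omega$ is skew, $\dot\rho=O(\rho)$. As $\rho(t_0)=0$, it follows that $\rho=0$ on $I$. Hence $\Omega\eta=0$, and so $\eta=0$.

Let $k$ be odd. By (2.7),

$$(3.5)\qquad \dot\Phi=\Omega\eta+\frac P\beta\,b+O(\rho),\qquad \dot P=b\cdot\eta+O(\rho).$$

Thus (3.4) becomes $\dot\rho=P\dot P/\beta+O(\rho)$. The function $E=\rho-P^2/(2\beta)$ therefore satisfies

$$|\dot E|\le C(|E|+P^2),\qquad E(t_0)=0.$$

Let $h$ be the maximum of $|P|$ on $\bar I$. Gronwall's inequality gives $|E|\le C\varepsilon h^2$, so that

$$(3.6)\qquad \rho\le C(P^2+\varepsilon h^2)\quad\text{on }I.$$

Suppose $h>0$. The function $P$ is Lipschitzian and vanishes at both ends of $I$, so $h\le C\varepsilon$. Choose $[t',t'']\subset I$ containing a point where $|P|=h$, such that $|P|\ge\sqrt\varepsilon\,h$ throughout, with equality at both ends.

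On this interval $P$ has one sign, and $\rho\le CP^2\le C\varepsilon|P|$ by (3.6). For $y=v\cdot\Phi$, equation (3.5) gives $\dot y=P+O(\rho)$. Hence, for small $\varepsilon$,

$$|y(t'')-y(t')|\ge\frac12\int_{t'}^{t''}|P|\,dt\ge c\,h^2 .$$

The last inequality holds because the Lipschitzian function $|P|$ passes from $h$ to a value below $h/2$. On the other hand, (3.3) and (3.6) give $|y|\le C\varepsilon h^2$ at $t'$ and at $t''$. For small $\varepsilon$ this is a contradiction.

Therefore $h=0$, and $\rho=0$ on $I$ by (3.6). Now (3.5) gives $\Omega\eta=0$ and $b\cdot\eta=0$, whence $\eta=0$.

In both cases $H\in M$ on $I$, and $z$ solves the smooth equation $\dot z=X_0+\sum\bar\theta_iX_i$. By (2.6), $u$ is smooth. The equations (3.1b) hold on $I$, and (3.1a), (3.1c) hold by continuity. Thus $I$ is an arc.

## § 4. Extremals which Survive Perturbation.

Let $J^r$ be the space of lists

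$$j^rF(z)=\big(z,\ (\partial^\alpha F(x))_{|\alpha|\le r}\big).$$

It is a Euclidean space, from which the subspace $p=0$ is removed if $\nu=0$. The quantities in (3.1) are semialgebraic functions of $j^2F(z)$. For $r\ge2$ we may therefore speak of the regular points of $J^r$, and they form a semialgebraic set.

Along a solution of $\dot z=X[H^u]$ we have

$$(4.1)\qquad \frac d{dt}\,j^rF(z)=D^u\big(j^{r+1}F(z)\big).$$

Here $D^u$ is a polynomial map, affine in $u$ and independent of $F$. For $S\subset J^r$, let $\hat S$ denote its inverse image in $J^{r+1}$.

(4.2) LEMMA. – *Let $r\ge2$. Let $S\subset J^r$ be a smooth semialgebraic manifold on which $H$ takes its values in one cell $M$. Let $S^*$ be the set of non-regular $\xi\in\hat S$ for which some $u$ satisfies*

$$(4.3)\qquad u\in\partial s(H(\xi)),\qquad g^u\ne0,\qquad D^u(\xi)\text{ is tangent to }S.$$

*Then $\dim S^*<\dim\hat S$.*

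PROOF: The set $S^*$ is semialgebraic. Suppose it contains a non-empty open semialgebraic subset $\Sigma$ of $\hat S$. Then $k\ge1$.

We shall shrink $\Sigma$ several times, using the fact that one member of any finite semialgebraic cover of $\Sigma$ has interior points. First, we may suppose that (4.3) is satisfied on $\Sigma$ by a smooth semialgebraic function $u(\xi)$. Extend this function smoothly to a neighborhood of $\Sigma$.

*Step 1. Smooth extremals in $\Sigma$.* Let $F$ be any smooth coefficients with $j^{r+1}F(z_0)\in\Sigma$. Solve

$$(4.4)\qquad \dot z=X[H^u](z),\qquad u=u\big(j^{r+1}F(z)\big),\qquad z(0)=z_0 .$$

Let $\Lambda=0$ be independent local equations for $S$, and hence for $\hat S$. The function $d\Lambda(D^{u(\xi)}(\xi))$ vanishes on $\Sigma$, so it is locally $O(|\Lambda|)$. By (4.1) and Gronwall's inequality, $\Lambda$ remains zero along the solution.

Thus $j^{r+1}F(z(t))\in\Sigma$ for small $|t|$, and (4.4) defines a smooth extremal with $\dot x\ne0$. It depends smoothly on any parameter in $F$.

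*Step 2. The possible degeneracies.* Along this extremal $\Phi=0$, so $a+\Omega\theta=0$, where $\theta=u''$. For odd $k$ it follows that $P=0$, and then that $b_0+b\cdot\theta=0$. Every point of $\Sigma$ is the jet of some $F$. Hence (3.1b) holds throughout $\Sigma$, and at each point either (3.1a) or (3.1c) fails.

After shrinking $\Sigma$, one of the following holds on all of it:

(i) $(H,\theta)$ lies in a submanifold $\Theta_0\subset M\times R^k$ of dimension less than $m$;

(ii) $\Omega$ has constant rank, at most $k-2$;

(iii) $\Omega$ has rank $k-1$, and $V_x$ is a multiple of $g^u$;

(iv) $\Omega$ has rank $k-1$, $V_x$ is not a multiple of $g^u$, and $\beta=0$.

Here $V_x$ is the $x$-component of $V$. In the last three cases put $\Theta_0=M\times R^k$.

*Step 3. Variations of the coefficients.* Fix $F$ and $z_0$ as in Step 1, and let $z(t),u(t)$ be the extremal (4.4). Put $w=\dot z$. Let $W(t)$ be spanned by $w$ if $\nu=1$, and by $w$ and $(0,p)$ if $\nu=0$. Its dimension $q$ is constant. The sign $\perp$ will refer to $\omega$.

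Since $\dot x(0)\ne0$, there is a smooth function $\tau(x)$ near $x(0)$ with $\tau(x(t))=t$. Let $\mathcal G$ be the class of smooth functions of the form $\nu\tilde f(x)+p\cdot\tilde g(x)$. It is closed under multiplication by smooth functions of $x$. It contains a function $G_1$ equal to $1$ on the curve $z(t)$. Indeed, take $G_1=1$ if $\nu=1$, and $G_1=p\cdot p(\tau)/|p(\tau)|^2$ if $\nu=0$.

We claim:

(4.5) *For each $Y\in W(0)^\perp$ there is a $G\in\mathcal G$ which vanishes on the curve $z(t)$ and has $X[G](z_0)=Y$.*

To see this, let $\zeta=(\zeta_x,\zeta_p)$ be the covector $\omega(Y,\cdot)$, which annihilates $W(0)$. The function

$$G_2=\zeta_p\cdot\big(p-\nu p(0)\big)+\big[\zeta_x\cdot(x-x(0))\big]G_1$$

belongs to $\mathcal G$, vanishes at $z_0$, and has differential $\zeta$ there. Since $\zeta(w)=0$, the function $G=G_2-G_2(z(\tau))G_1$ has the required properties.

By a *variation* we mean a list $Q=(Q_0,\dots,Q_m)$ of members of $\mathcal G$ such that

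$$(4.6)\qquad Q^{u(t)}(z(t))=0\quad\text{for all small }|t|.$$

Given a variation and an integer $l\ge r+2$, replace $H_j$ by $H_j+\varepsilon\tau^lQ_j$. This is a change of $F$ which leaves $j^{r+1}F(z_0)$ fixed. Step 1 therefore gives extremals $z_\varepsilon,u_\varepsilon$ which start at $z_0$ and whose jets remain in $\Sigma$.

Let $\sigma_\varepsilon(t)$ be the value of the perturbed $H$ at $z_\varepsilon(t)$. Then $(\sigma_\varepsilon,\theta_\varepsilon)\in\Theta_0$. We write $\delta$ for $\partial/\partial\varepsilon$ at $\varepsilon=0$.

There are two basic kinds of variation. Components not mentioned are zero.

(A) $Q_j=G_1$ and $Q_0=-u_j(\tau)G_1$, for one index $j\in\{1,\dots,m\}$.

(B) $Q_0=G$, with $G$ as in (4.5) and $Y$ running through a basis of $W(0)^\perp$.

Together they number $d=m+2n-q$.

*Step 4. Conservation laws.* Every variation satisfies

$$(4.7)\qquad \delta z(t)\in W(t)^\perp .$$

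Indeed, the energy of the perturbed extremal is constant in $t$, and at $t=0$ it does not depend on $\varepsilon$. Differentiate it with respect to $\varepsilon$, using (2.4) and (4.6). This gives $dH^u(\delta z)=0$, that is, $\omega(w,\delta z)=0$.

If $\nu=0$, the equations (2.2) also give

$$\frac d{dt}(p\cdot\delta x)=H\cdot\delta u+t^lQ^u .$$

The last term vanishes by (4.6). The first vanishes because $u_\varepsilon(t)\in U$ for both signs of $\varepsilon$, while $u(t)$ maximizes $H\cdot u$ on $U$. Since $\delta x(0)=0$, we obtain $p\cdot\delta x=0$. This proves (4.7).

Next, differentiate the identity $\kappa(\sigma_\varepsilon)=0$ for the variations (A). We get

$$d\Phi(\delta z)=-t^l\,\partial\kappa/\partial\sigma_j .$$

Hence $d\Phi$ maps $W(t)^\perp$ onto $R^k$ for small $t\ne0$. Take such a point $z(t)$ as the new $z_0$, and repeat the constructions of Step 3 there. We may thus assume:

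(4.8) *At $z_0$, the vectors $X_1,\dots,X_k$ are linearly independent modulo $W(0)$.*

*Step 5. Counting equations and unknowns.* By (2.6), $u_\varepsilon$ is a fixed smooth function of $(\sigma_\varepsilon,\theta_\varepsilon)$. Choose smooth bases of $W(t)^\perp$ and of the tangent space of $\Theta_0$ along the curve. In these bases, $(\delta z,\delta\sigma,\delta\theta)$ becomes a smooth vector $y(t)$ with

$$d_0=2n-q+\dim\Theta_0$$

components.

Differentiate with respect to $\varepsilon$ the differential equation for $z_\varepsilon$ and the definition of $\sigma_\varepsilon$. The result is

$$(4.9)\qquad Ly=t^l\,\big(X[Q^u],\,Q_1,\dots,Q_m\big),$$

where the right side is evaluated at $z(t),u(t)$. Here $L$ is a linear differential operator of the first order, with smooth coefficients, independent of $Q$ and $l$.

For the $d$ variations (A) and (B), the vectors in parentheses in (4.9) are linearly independent at $t=0$. Let $l$ run from $r+2$ to $N$. We obtain $d(N-r-1)$ right sides whose Taylor polynomials of degree $N$ are linearly independent.

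But the Taylor polynomial of degree $N$ of $Ly$ depends linearly on that of degree $N+1$ of $y$. Therefore

$$d\,(N-r-1)\le d_0\,(N+2)$$

for all large $N$. It follows that $d\le d_0$, which excludes case (i).

*Step 6. One equation too many.* In the remaining cases $d_0=d$. We shall find a smooth function $R(j^2F,u)$ which vanishes on $\Sigma$ near the jet at $z_0$, when $u=u(\xi)$. We shall also find a further variation $\tilde Q$ with two properties:

(4.10) a. For $\tilde Q$, the right side of (4.9) vanishes identically.

  b. With $z=z(t)$ and $u=u(t)$ held fixed, the perturbation $\varepsilon\tau^l\tilde Q$ gives $\delta R=t^l\chi(t)$, where $\chi$ is smooth and $\chi(0)\ne0$.

This will finish the proof. For $R$ vanishes along all the perturbed extremals, and differentiating this identity adds one row to (4.9). Consider a linear relation among the Taylor polynomials of the enlarged right sides. By (4.10a), the old rows show that the coefficients belonging to (A) and (B) vanish. By (4.10b), the new row shows that those belonging to $\tilde Q$ vanish. The count of Step 5 then gives $d+1\le d$, which is absurd.

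In cases (ii) and (iii), let $c\in R^k$ and $Y\in W(0)^\perp$, and let $G$ be as in (4.5). Split $(\tilde Q_1,\dots,\tilde Q_m)$ in the same way as $\sigma$, and put

$$\tilde Q'=0,\qquad \tilde Q''=cG,\qquad \tilde Q_0=-\big(c\cdot\theta(\tau)\big)G .$$

Then $\tilde Q^{u(t)}=c\cdot(\theta(t)-\theta(\tau))\,G$ vanishes to the second order at $z(t)$. So $\tilde Q$ is a variation, and (4.10a) holds.

In these two cases $R$ will depend only on $u$ and on the values and first differentials of the $H_j$. Since every $\tilde Q_j$ vanishes on the curve, $\delta R$ has the form $t^l\chi(t)$. The number $\chi(0)$ is the first-order change of $R$ at $z_0$ produced by $\tilde Q$ itself. This change leaves $g^u$ fixed and replaces $X_i$ by $X_i+\varepsilon c_iY$. It changes $\Omega_{ij}$ at the rate

$$\Delta_{ij}=c_i\,\omega(Y,X_j)+c_j\,\omega(X_i,Y).$$

*Case (ii).* Choose a non-singular principal submatrix of $\Omega(z_0)$, possibly empty, whose order equals the rank. Its Schur complement has order at least $2$ and vanishes on $\Sigma$ near our point. Let $R$ be an off-diagonal entry of this complement. Then

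$$\chi(0)=v^1\cdot\Delta v^2$$

for two independent vectors $v^1,v^2$ in the kernel of $\Omega$. Take $c$ with $c\cdot v^1=0$ and $c\cdot v^2=1$. Then $\chi(0)=\omega(\sum v^1_iX_i,Y)$. By (4.8), this is non-zero for some $Y\in W(0)^\perp$.

*Case (iii).* All vectors are taken at $z_0$. By (4.8), $V\notin W$.

We first show that some $Y\in W^\perp$ has $Y_x$ not a multiple of $\dot x$. Suppose otherwise. Then $W^\perp\subset\Pi+\operatorname{span}w$, where $\Pi=\{0\}\times R^n=\Pi^\perp$. Taking complements gives $\Pi\cap w^\perp\subset W$. By (iii), $V$ differs from a multiple of $w$ by a vector of $\Pi$. Also $\omega(V,w)=v\cdot\dot\Phi=0$. These facts imply $V\in W$, a contradiction.

A vector space is not the union of two proper subspaces. We can therefore choose $Y\in W^\perp$ such that $\omega(V,Y)\ne0$ and $Y_x$ is not a multiple of $\dot x$.

Put $c_i=\omega(X_i,Y)$. Then $\Delta=0$, so $v$ is unchanged to the first order, and $V$ changes at the rate $\omega(V,Y)Y$. Let $R$ be a $2\times2$ minor of $(V_x,g^u)$ for which the same minor of $(Y_x,g^u)$ is non-zero. Then $\chi(0)\neq0$.

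*Case (iv).* Take $R=\beta$. There is a smooth function $\psi(x)$ which vanishes on the curve $x(t)$ and has $V\psi=1$ at $z_0$. Put $\tilde Q_0=\frac12\psi^2G_1$, and $\tilde Q_j=0$ for $j\ge1$. This is a variation satisfying (4.10a).

The perturbation leaves $\Phi$, $\Omega$ and $V$ unchanged, and changes $P$ at the rate $-V(\tau^l\tilde Q_0)$. Hence, on the curve,

$$\delta\beta=-V\big(V(\tau^l\tilde Q_0)\big)=-t^l(V\psi)^2 .$$

This is (4.10b), and the lemma is proved.

## § 5. The Set of Junctions.

Along an extremal, write $j^r(t)$ for $j^rF(z(t))$.

(5.1) LEMMA. – *Let $r\ge2$, and let $A\subset J^r$ be semialgebraic, of codimension at least $c$. There is a semialgebraic $A'\subset J^{r+1}$, of codimension at least $c+1$, with the following property for all smooth $F$ and all extremals. Suppose $t_0\notin Z$ is the limit of junctions $t_i\ne t_0$, and that $j^r(t_0)$ and all the $j^r(t_i)$ lie in $A$. Then $j^{r+1}(t_0)\in A'$.*

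PROOF: Divide $A$ into finitely many smooth semialgebraic manifolds $S$, on each of which $H$ takes its values in one cell. For each $S$, place the following in $A'$:

- the set $S^*$ of (4.2);
- the inverse image of $\bar S\setminus S$;
- the inverse image of the set of regular points of $S$ which are limits of non-regular points of $S$.

Each of these sets has codimension at least $c+1$.

Suppose $j^{r+1}(t_0)\notin A'$. Let $S$ be the piece containing $j^r(t_0)$. This point is in the closure of no other piece, so $j^r(t_i)\in S$ for large $i$.

Pass to a subsequence along which $t_i$ is strictly monotone and the mean value of $u$ between $t_0$ and $t_i$ has a limit $\bar u$. The map $\partial s$ is upper semicontinuous with compact convex values, so $\bar u\in\partial s(H(z(t_0)))$. Since $t_0\notin Z$, we have $g^{\bar u}\neq0$. Since $D^u$ is affine in $u$, (4.1) gives

$$\frac{j^r(t_i)-j^r(t_0)}{t_i-t_0}\longrightarrow D^{\bar u}\big(j^{r+1}(t_0)\big).$$

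This vector is therefore tangent to $S$, and (4.3) holds.

As $j^{r+1}(t_0)\notin S^*$, the point $z(t_0)$ is regular. By the definition of $A'$, so is $z(t_i)$ for large $i$. By (3.2), the open interval between $t_0$ and $t_i$ is then an arc. But it contains the junction $t_{i+1}$, which is a contradiction.

We can now prove the main result. Put $B^{(0)}=B$, and let $B^{(c+1)}$ be the set of limit points of $B^{(c)}$.

(5.2) THEOREM. – *Let $U$ and $\ell$ satisfy (2.1). Fix $\nu\in\{0,1\}$ and a partition into cells as in (2.5). There is a set $\mathcal F$ of smooth coefficients, open and dense in the Whitney $C^\infty$ topology, such that for $F\in\mathcal F$ every extremal, on any interval $[0,T]$, satisfies*

$$B^{(2n)}\subset Z .$$

*In particular, $B\setminus Z$ is countable. If $Z$ is empty, then $B$ is a countable closed set and $B^{(2n)}=\emptyset$. On each interval complementary to $B$, the control is smooth, $H$ stays in one cell, and $u(t)$ lies in the relative interior of the maximizing set.*

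PROOF: Let $A_1\subset J^2$ be the set where $H$ lies in no open cell. The map $H:J^2\to R^m$ is a submersion, so $A_1$ has codimension at least $1$. Define $A_{c+1}=A_c'$ by (5.1). Then $A_c\subset J^{c+1}$ has codimension at least $c$.

We claim that, for all $F$ and all extremals,

$$(5.3)\qquad t\in B^{(c)}\setminus Z\quad\text{implies}\quad j^{c+2}(t)\in A_{c+1}.$$

For $c=0$ this was noted in § 3. Now let $t\in B^{(c+1)}\setminus Z$. Since $B$ and $Z$ are closed, $t$ belongs to $B^{(c)}\setminus Z$ and is a limit of other points of this set. So (5.1) gives the inductive step.

Project $A_{2n+1}$ to the space of jets of $F$ by forgetting $p$, and take the closure. The result is a closed semialgebraic set $K$ of codimension at least $n+1$. Let $\mathcal F$ consist of those $F$ whose jet lies outside $K$ at every $x\in R^n$.

Since $K$ is closed, $\mathcal F$ is open. Since $K$ is a finite union of manifolds of codimension greater than $n$, THOM's transversality theorem shows that $\mathcal F$ is dense [12, Ch. II, §§ 3–4].

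For $F\in\mathcal F$, (5.3) gives $B^{(2n)}\subset Z$. Thus $B\setminus Z$ is covered by the $2n$ discrete sets $B^{(c)}\setminus B^{(c+1)}$, $0\le c<2n$, and is countable. The last assertion follows from the definition of an arc.

REMARK: The set $Z$ is empty if $g^u(x(t))\ne0$ for all $t$ and all $u\in U$. This corresponds to hypothesis (b) of [2, Thm. (3.9)]. It is also empty if $\nu=0$ and the energy is not zero, since the energy then equals $p\cdot g^u$ for every maximizing $u$. This covers all normal least-time extremals.

We assert nothing about junctions inside $Z$. When $U$ is an interval, the theorem of [5] does cover least-time trajectories through such points. We also do not claim that the number $2n$ is the least possible.

REMARK: By avoiding the sets $K$ for both values of $\nu$, we obtain one open dense set of pairs $(f,g)$ which serves for normal and abnormal extremals together.

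The proof also applies to families depending on $N$ parameters, with $A_{2n+N+1}$ in place of $A_{2n+1}$. For an open dense set of such families, *every* member satisfies $B^{(2n+N)}\subset Z$. In this sense, countability of $B\setminus Z$ fails only in infinite codimension.

## § 6. Solutions of the Maximum Problem.

So far only the necessary conditions (2.2) have been used. For an actual maximum, few kinds of arc remain.

(6.1) THEOREM. – *Let $\nu=1$ and $F\in\mathcal F$. Let $u(t)$ maximize (1.1) subject to (1.2), and suppose the rest set of its extremal is empty. Then $[0,T]$ is the union of a countable closed set and of arcs, on each of which the maximizing set $\partial s(H)$ is a point or a segment.*

PROOF: By (5.2), it is enough to show that $k\le1$ on each arc. The rank of $\Omega$ there is at least $k-1$, so it suffices to prove $\Omega=0$. This is GOH's condition [11], and we recall its proof.

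Let $\eta(t)\in R^k$ be smooth, with compact support in the interior of the arc. Put

$$u_\varepsilon=u+\varepsilon\sum\eta_i\nabla\kappa_i(H).$$

By (3.1a) and (2.6), $u_\varepsilon(t)\in\partial s(H(z(t)))$ for small $|\varepsilon|$. Hence

$$H^{u_\varepsilon}(z)+\ell(u_\varepsilon)=H^u(z)+\ell(u).$$

Let $x_\varepsilon$ be the corresponding solution of (1.2). Integrating by parts and using $p(T)=0$, we find

$$\begin{aligned}J[u_\varepsilon]-J[u]&=\int_0^T\big[H^{u_\varepsilon}(x_\varepsilon,p)-H^{u_\varepsilon}(x,p)-H^u_x\cdot(x_\varepsilon-x)\big]dt\\ &=\varepsilon^2\int_0^T\Big[\sum\eta_i\,\partial_x\Phi_i\cdot\xi+\tfrac12H^u_{xx}(\xi,\xi)\Big]dt+o(\varepsilon^2),\end{aligned}$$

where $\dot\xi=g^u_x\xi+\sum\eta_i\,\partial_p\Phi_i$ and $\xi(0)=0$.

For $i\ne j$ and a smooth cut-off function $\chi$, take $\eta_i=\chi\cos Nt$ and $\eta_j=\pm\chi\sin Nt$, the other components being zero. Then

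$$\xi=N^{-1}\chi\,(\partial_p\Phi_i\sin Nt\mp\partial_p\Phi_j\cos Nt)+O(N^{-2}),$$

and the coefficient of $\varepsilon^2$ is

$$\mp\frac1{2N}\int\chi^2\,\Omega_{ij}\,dt+O(N^{-2}).$$

This must be non-positive for both signs and for all $\chi$ and $N$. Therefore $\Omega_{ij}=0$.

## § 7. Examples.

In Examples 1–3 we assume that $F\in\mathcal F$ and that the rest set is empty.

EXAMPLE 1: $U$ is the cube $0\le u_j\le1$, and $\ell=0$.

This is the linear case of the $n$-dimensional problem of [2, § 10], and the $H_j$ are the functions so denoted there. Choose the cells so that the sign of each $\sigma_j$ is constant on each of them. On an arc, each index $j$ then falls under one of three headings:

$$H_j>0,\ u_j=1;\qquad H_j=0,\ 0<u_j<1;\qquad H_j<0,\ u_j=0 .$$

Only countably many times lie outside the arcs. By (6.1), on an arc of a solution at most one of the $m$ controls is in an Euler region.

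EXAMPLE 2: $U$ is the ball $|u|\le1$.

With $\nu=0$, Theorem (5.2) gives countability and finite order of accumulation for the least-time problem. It does so for odd as well as even $m$, with a bound independent of $m$. With $\nu=1$, we may also take $\ell=-|u|$ or $\ell=-|u|^2$.

EXAMPLE 3: Maximize $\int_0^T f(x,\varphi)\,dt$ subject to $\dot x=g(x,\varphi)$, $x(0)=x_0$, $0\le\varphi^i\le1$. Here $f$ and $g$ are polynomials of a given positive degree in $\varphi$, whose coefficients are smooth in $x$. No concavity is assumed.

Let $\pi(\varphi)\in R^m$ be the list of non-constant monomials up to this degree. Let $U$ be the convex hull of the image of the cube under $\pi$, and let $\ell=0$. Then (1.1)–(1.2) is the convexified problem, in which values of $\varphi$ may be mixed.

A maximizing set is a face of $U$, so its extreme points have the form $\pi(\varphi)$. Where it is a point or a segment, its ends $\pi(\varphi_\pm(\sigma))$, taken in lexicographic order, are semialgebraic in $\sigma$. Choose the cells so that these functions are smooth on them.

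By (6.1), each arc of a solution is either an ordinary smooth control $\varphi(t)$, or a mixture of just *two* smooth controls with smooth weights. This holds however large $n$ may be.

EXAMPLE 4: Some restriction on the coefficients is necessary, even in a scalar strictly concave problem.

Let $\psi(x)$ be smooth, with $0\le\psi<1$, and let it vanish exactly on a Cantor set in $(0,1)$. Maximize

$$-\frac12\int_0^1[u-\psi(x)]^2dt,\qquad \dot x=1+u,\quad x(0)=0,\quad 0\le u\le1 .$$

This is of the form (1.1), with $\ell=-u^2/2$, and $Z$ is empty. The unique solution is $u=\psi(x)$, with $p=0$ and $H=\psi(x)$. The function $s$ is not smooth at $0$, so $\{0\}$ is a cell. The constraint is active on a Cantor set of times, and each of these times is a junction.

## § 8. The time-dependent case.

Finally, let the $f_j$ and $g_j$ be smooth functions of $(t,x)$. Extremals are again defined by (2.2), with $p\ne0$ if $\nu=0$.

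Adjoin the variable $x^0=t$, with $\dot x^0=1$. Adjoin also its multiplier $p_0$, with any initial value, so that $H_0$ acquires the term $p_0$. We define arcs and junctions by means of this enlarged system. Its new coefficients are constants and cannot be perturbed, so (5.2) does not apply directly.

(8.1) THEOREM. – *Let $U$, $\ell$, $\nu$ and the cells be as in (5.2). For a set of smooth time-dependent coefficients which is open and dense in the Whitney topology, every extremal satisfies*

$$B^{(2n+2)}=\emptyset .$$

*In particular, its control is smooth outside a countable closed set. If $\nu=1$, the conclusion of (6.1) holds for every solution of the maximum problem.*

PROOF: The rest set of the enlarged system is always empty. Leave the constant new coefficients out of $F$ and of $J^r$, and continue to require $p\ne0$ when $\nu=0$. The only argument which needs a change is that of (4.2), where the class $\mathcal G$ now consists of functions independent of $p_0$.

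In that proof, enlarge $W(t)$ by the vector $\partial/\partial p_0$. Its dimension remains constant. Since $\delta x^0=0$, the relation (4.7) still holds. A covector which annihilates $W(0)$ has no $dp_0$ component. Hence, with $G_1$ formed from the original $p$, the function constructed in (4.5) belongs to $\mathcal G$.

The rest of the proof uses only (4.5), (4.7) and the fact that $w\in W$. It is therefore unchanged.

The arguments of §§ 5 and 6 now apply with $n+1$ in place of $n$.
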